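\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Alt}{\operatorname{Alt}}
\allowdisplaybreaks

\begin{document}

\title{Exact Conditional Conformal Inference for Dependent Data With Hidden Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct prediction sets whose coverage is exactly $1-\alpha$, in finite samples and conditionally on the entire path of hidden states, for every hidden Markov model with at most $k$ states. The states are never observed, the emission distributions are arbitrary, and the path need not be stationary, mixing, or even Markov. In place of invariance under a group of permutations, the method uses a cancellation between even and odd permutations. This cancellation holds whenever the conditional distributions of an observation span a space of dimension at most $k$. For stationary ergodic data, we show that finiteness of this dimension is necessary and sufficient for exact, model-free conditional inference, and we describe all exact calibration rules. When the dimension equals $k$, our sets asymptotically attain the smallest possible expected size. They remain approximately valid when the assumption holds only approximately.
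\end{abstract}

\section{Introduction}

Consider a time series $Z_t=(X_t,Y_t)$ observed up to time $T-1$, and the task of reporting a set that contains $Y_T$ with probability $1-\alpha$. For exchangeable data, conformal inference solves this task exactly, whatever the distribution and the learning algorithm \citep{vgs}. \citet{cwz} carried the method over to time series by using groups of block permutations. Their guarantee is exact for exchangeable data and approximate for dependent data. It is also marginal. If the series moves between calm and turbulent regimes, a marginally valid set can cover too often in the former and too rarely in the latter.

This paper asks for which dependent processes conformal inference can be exact, conditionally on the circumstances in which the forecast is made. The answer depends on one integer: the dimension of the linear space spanned by the conditional distributions of an observation. We call it the \emph{rank}. I.i.d.\ data have rank one, and a hidden Markov model with $k$ states has rank at most $k$. We prove three main results.
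\begin{enumerate}
\item If the rank is at most $k$, any black-box prediction set can be calibrated to have coverage exactly $1-\alpha$, given the hidden states and all observations outside the calibration sample (Theorem~\ref{thm:exact}). This requires no stationarity, mixing, smoothness, identification or consistency.
\item Exactness has no asymptotic cost. For every stationary ergodic process of rank $k$, the expected size converges to the smallest value that an exact method can have. In a nondegenerate hidden Markov model, an oracle that knows all parameters and meets the same guarantee can do no better (Theorems~\ref{thm:plugin} and~\ref{thm:size}).
\item Finite rank is necessary. For a stationary ergodic process, the model-free, conditionally exact calibration rules are determined by the rank alone. When the rank is infinite, only the trivial rule is exact (Theorem~\ref{thm:converse}).
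\end{enumerate}

A small example shows the mechanism. Let $Y_1,Y_2,Y_3$ be independent given their regimes, and suppose there are two regimes with continuous distributions. Two of the three observations share a regime. Swapping them preserves the joint law and reverses the sign of $(Y_2-Y_1)(Y_3-Y_1)(Y_3-Y_2)$. This sign is therefore a fair coin, even though we do not know which pair to swap. Report the interval between $Y_1$ and $Y_2$ if $Y_1<Y_2$, and its complement otherwise. This set covers $Y_3$ with probability exactly $1/2$, whatever the regimes are. The main difficulty is to turn such sign identities into small sets of any level. We do so with a random walk on inclusion probabilities whose steps are determinants.

Most finite-sample results for conformal inference with time series bound the marginal coverage error by a measure of dependence \citep{cwz,oliveira,bp,lwo,zhai}. Online methods control an average of errors over time \citep{gc}. Conditional coverage is available asymptotically under consistent estimation \citep{cwz21,dai}. Two papers are closest to ours. \citet{net} build on \citet{cwz} to obtain finite-sample marginal validity for hidden Markov models on finite alphabets, but they need the states to be observed during calibration. \citet{zc} model the distribution of a score given the features as a finite mixture. They obtain validity given a randomized estimate of the mixture weights, and approximate validity given the features. We obtain exact validity given the features in the same model. Some assumption is needed for this \citep{vovk12,lw}; \citet{gcc} instead restrict the class of conditioning events.

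We borrow several ideas. Linear dimension is a classical tool for hidden Markov processes \citep{heller}, and neighboring observations are standard proxies for a hidden state \citep{amr,hkz}. We use them as instruments, and we avoid dividing by the first stage, in the spirit of \citet{ar}. \citet{lee} use instruments for predictive inference in a different setting. That alternating sums annihilate low-dimensional tensors is classical invariant theory \citep{procesi}; see \citet{nv} for an application to matrix product states. Martingale walks on inclusion probabilities appear in survey sampling \citep{dt}, where the linear constraints to be preserved are known. Here they are unknown.

Section~\ref{sec:method} presents the method and examples. Section~\ref{sec:theory} states the theoretical results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Conformal Inference for Data With Hidden Regimes}\label{sec:method}

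\subsection{Conformal Inference by Signed Permutations}

Fix a calibration set $I\subset\{1,\dots,T-1\}$ of size $N\ge k$. To each $t\in I\cup\{T\}$ we attach a score $S_t$ in a standard Borel space $\cS$. It can be a residual, the observation itself, or a block of observations. Write $S_T(y)$ for the value of $S_T$ when $Y_T=y$. A procedure computes an \emph{inclusion function} $\psi:\cS\to[0,1]$ from the data, draws an independent uniform variable $U$ on $(0,1)$, and reports
\begin{equation}\label{eq:set}
\cC_{1-\alpha}=\{y:\ \psi(S_T(y))>U\}.
\end{equation}
The variable $U$ plays the same role as in smoothed conformal $p$-values.

Let $G$ be a random element of a standard Borel space that collects the information on which we wish to condition. It may contain the observations outside $I\cup\{T\}$, features, and unobserved variables. Our assumption is as follows.
\begin{itemize}
\item[(R$_k$)] There is a linear space $V$ of finite signed measures on $\cS$, with $\dim V\le k$, such that for each $t\in I\cup\{T\}$ the conditional law of $S_t$ given $G$ and the other scores lies in $V$ almost surely.
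\end{itemize}
The space $V$ is unknown and may depend on $G$. We write $\nu(f)=\int f\,d\nu$, and $f\perp V$ if $\nu(f)=0$ for all $\nu\in V$. A function is \emph{alternating} in a set of arguments if swapping any two of them changes its sign.

\begin{lem}[Cancellation]\label{lem:alt}
Assume (R$_k$), and let $J\subset I\cup\{T\}$ have $k+1$ elements. Let $F$ be a bounded measurable function of $G$ and the scores that is alternating in $(S_t)_{t\in J}$. Then $F$ has mean zero given $G$ and the scores outside $J$.
\end{lem}

Thus \eqref{eq:set} is exact whenever $\psi(S_T)-(1-\alpha)$ is a sum of such functions. Smoothed split conformal inference is an instance with $k=1$. It assigns inclusion probabilities $\psi_t$ to all $N+1$ scores, with average $1-\alpha$. Hence $\psi_T-(1-\alpha)=(N+1)^{-1}\sum_{t\in I}(\psi_T-\psi_t)$, and the $t$-th term is alternating in $(S_t,S_T)$.

\subsection{Designing Alternating Updates}\label{sec:design}

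The method takes three inputs. Each may be an arbitrary measurable function of the observed part of $G$:
\begin{itemize}
\item a \emph{pilot} $\psi^\circ:\cS\to[0,1]$, which is the set we would like to report;
\item \emph{directions} $\phi:\cS\to\R^k$ in which the pilot may be adjusted;
\item \emph{instruments} $W_t\in\R^k$, $t\in I$, which should be informative about the regime at time $t$.
\end{itemize}
We normalize $|\phi|\le1$ and $|W_t|\le1$ in Euclidean norm, and put $h=\psi^\circ-(1-\alpha)$. For $J\subset I$, let $W_J$, $\Phi_J$ and $h_J$ have rows $W_t'$, $\phi(S_t)'$ and $h(S_t)$, $t\in J$. For $|J|=k$, define
\begin{equation}\label{eq:D}
D_J(s)=\det(W_J)\,\det\begin{pmatrix}\Phi_J&h_J\\ \phi(s)'&h(s)\end{pmatrix}
=\Delta_J\,h(s)-\beta_J'\phi(s),
\end{equation}
where $\Delta_J=\det(W_J)\det(\Phi_J)$ and $\beta_J=\det(W_J)\operatorname{adj}(\Phi_J)h_J$. Hadamard's inequality gives
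\begin{equation}\label{eq:had}
|\Delta_J|\le1,\qquad|\beta_J|\le k.
\end{equation}

These functions have two useful properties. First, $D_J(S_T)$ is alternating in the $k+1$ scores indexed by $J\cup\{T\}$. Second, the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\sum_{J\subset I,\,|J|=k}D_J(s)=\det\begin{pmatrix}W_I'\Phi_I&W_I'h_I\\ \phi(s)'&h(s)\end{pmatrix},
\end{equation}
and this holds with any vector in place of $(\phi(s)',h(s))$. When $W_I'\Phi_I$ is invertible, the averages of $\Delta_J$ and $\beta_J$ over $J$ are therefore $\delta$ and $\delta\hat\theta$, where
\[
\delta=\binom Nk^{-1}\det(W_I'\Phi_I),\qquad\hat\theta=(W_I'\Phi_I)^{-1}W_I'h_I.
\]
So $D_J$ is on average proportional to $\hat\psi-(1-\alpha)$, where
\begin{equation}\label{eq:plugin}
\hat\psi=\psi^\circ-\hat\theta'\phi
\end{equation}
is the instrumental-variable correction of the pilot. It solves $\sum_{t\in I}W_t\{\hat\psi(S_t)-(1-\alpha)\}=0$.

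The plug-in $\hat\psi$ is not exact in general, and with weak instruments it can lie far outside $[0,1]$. Algorithm~1 approaches it in small alternating steps. The variable $r$ records the fraction of the distance that remains.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 1: Alternating Conformal Inference}\\[2pt]
\textbf{Input:} $\alpha\in(0,1)$, $k$, $\psi^\circ$, $\phi$, $(S_t,W_t)_{t\in I}$, and a step size $\kappa\in(0,1)$.
\begin{enumerate}
\item Order $I$ uniformly at random, and cut it into $n=\lfloor N/k\rfloor$ consecutive groups $J_1,\dots,J_n$ of size $k$. Set $\psi\equiv1-\alpha$ and $r=1$.
\item For $j=1,\dots,n$, put $\eta=\kappa r$. Exit the loop if $r>2$ or if
\[
\eta\,\{|h(s)|+k|\phi(s)|\}>\min\{\psi(s),1-\psi(s)\}\quad\text{for some }s.
\]
Otherwise update $\psi\leftarrow\psi+\eta D_{J_j}$ and $r\leftarrow r(1-\kappa\Delta_{J_j})$.
\end{enumerate}
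\textbf{Output:} the set \eqref{eq:set}.}}
\medskip

The decision to exit is made before the scores in $J_j$ are examined, and by \eqref{eq:had} it keeps $\psi$ in $[0,1]$. Our default step size is $\kappa=(\log N)^2/N$.

Equal coverage in all regimes can force a set to have holes. If coverage of at least $1-\alpha$ suffices, we use a \emph{conservative version}. Choose $\Gamma\ge1$, run Algorithm~1 at level $\alpha/\Gamma$, and report
\begin{equation}\label{eq:cons}
\{y:\ 1-\Gamma[1-\psi(S_T(y))]>U\}.
\end{equation}

\subsection{Examples}\label{sec:examples}

\subsubsection{Hidden Markov and Regime-Switching Models}
Let $H_1,\dots,H_T$ be any random sequence in $\{1,\dots,k\}$. Given this sequence, let the $Z_t$ be independent with laws $f_{H_t}$. Take $G$ to be the whole sequence $H$ together with the past observations outside $I$. Then (R$_k$) holds for $S_t=s(Z_t)$, where $s$ is any function trained on those observations. One can let $I$ be a set of even times and let $W_t$ be a function of $Z_{t-1}$. For instance, if $k=2$, $S_t=Y_t$, $\phi(s)=(1,\mathbf 1_A(s))'/2$ and $W_t=\phi(Y_{t-1})$, then $\delta$ is proportional to the sample autocovariance of $\mathbf 1_A(Y_t)$. Serial dependence is what makes the instruments relevant.

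For joint prediction of several periods, let the scores be disjoint blocks of equal length. In a time-homogeneous hidden Markov model with $k_0$ states, let $G$ contain the outside observations and the states at the two ends of each block. Given $G$, the blocks are independent and have at most $k_0^2$ different laws, so (R$_{k_0^2}$) holds. If the first entries of the test block are already observed, the prediction set may depend on them.

\subsubsection{Regression With Heterogeneous Errors}
Let $S_t$ be a residual. Suppose that, given all features and latent variables, the $S_t$ are independent with laws $\sum_{i\le k}w_{ti}f_i$. The weights may depend in any way on time, features and latent variables. Then (R$_k$) holds with $G$ containing $X_1,\dots,X_T$, and coverage is conditional on $X_T$. The instruments can be learned functions of $X_t$. This includes the model of \citet{zc}.

\subsubsection{Observation-Driven Regimes}
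Let $S_t=Y_t$ be a Markov chain with transition kernel $\sum_{i\le k_0}u_i(x)f_i(dy)$, where the weights $u_i$ are nonnegative and sum to one. For $1<t\le T$, the law of $Y_t$ given the other observations lies in the span of the measures $u_j(y)f_i(dy)$. So (R$_{k_0^2}$) holds for any initial distribution, provided $1\notin I$.

\subsection{Computational Aspects}
The pilot is trained once, and nothing is refitted for candidate values $y$. The function $\psi-(1-\alpha)$ is always a linear combination of $h$ and the coordinates of $\phi$, so it is stored as $k+1$ numbers. Each update is a computation with $k\times k$ matrices. When the pilot and directions take finitely many values, as in the proof of Theorem~\ref{thm:size}, the exit rule is a finite list of inequalities.

\section{Theory: Validity, Efficiency and Necessity}\label{sec:theory}

Throughout, $C$ denotes a constant that depends only on $k$ and may change from line to line.

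\subsection{Exact Validity}

\begin{theorem}[Exact Conditional Validity]\label{thm:exact}
Assume (R$_k$). For any pilot, directions and instruments that are functions of $G$, Algorithm~1 satisfies
\[
P(Y_T\in\cC_{1-\alpha}\mid G)=1-\alpha\quad\text{almost surely}.
\]
The conservative version has conditional coverage at least $1-\alpha$. Moreover, for any $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\bigl|P\bigl(Y_T\in\cC_{1-\alpha}\mid G,(S_t)_{t\in I},J_1,\dots,J_n\bigr)-(1-\alpha)\bigr|
\le2k(k+1)\,\kappa\sqrt{2n\log(2k/\gamma)}.
\]
\end{theorem}

In a hidden Markov model, the first statement holds for every path of states, including paths on which the regime at time $T$ has never occurred before. The last statement conditions on that path and on the entire observed past. With the default step size its bound is of order $N^{-1/2}(\log N)^2$, uniformly over all transition matrices and emission laws.

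\subsection{Approximate Validity}

The next result does not assume (R$_k$). Its first part allows the rank condition to hold only approximately, and lets the regime react arbitrarily to the past. Its second part drops the rank condition and gives marginal validity under strong mixing, as in \citet{cwz}.

\begin{theorem}[Robustness]\label{thm:robust}
Let $I$ and $\kappa$ be nonrandom.
\begin{enumerate}
\item[(a)] Let the scores be adapted to a filtration $(\cF_t)$. Suppose that $\psi^\circ$, $\phi$ and $W_t$ are $\cF_{t-1}$-measurable for each $t\in I$. Fix any space $V$ of dimension at most $k$. Let $d_t$ be the total variation distance to $V$ of the law of $S_t$ given $\cF_{t-1}$. Then
\[
E\bigl|P(Y_T\in\cC_{1-\alpha}\mid\cF_{T-1})-(1-\alpha)\bigr|
\le C\kappa N\Bigl(N^{-1/2}+\frac1N\sum_{t\in I}Ed_t+Ed_T\Bigr).
\]
\item[(b)] Let $(S_t)$ be stationary, with strong mixing coefficients satisfying $\sum_{j\ge1}\alpha_{\rm mix}(j)\le M$. Let $\psi^\circ$ and $\phi$ be nonrandom, and let $I\subset\{1,\dots,T-\tau\}$. Suppose the instruments are functions of the scores up to time $T-\tau$ and have first coordinate $1/2$. Then
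\[
\bigl|P(Y_T\in\cC_{1-\alpha})-(1-\alpha)\bigr|\le C\kappa N\Bigl(\sqrt{(1+M)/N}+\alpha_{\rm mix}(\tau)\Bigr).
\]
\end{enumerate}
\end{theorem}

For the default step size, $\kappa N=(\log N)^2$. Part (a) applies to the residuals of an autoregression or neural network fitted on earlier data, when the innovations switch between $k$ densities of bounded variation. In that case $d_t$ is at most a multiple of the error of the fitted regression function at time $t$.

\subsection{Efficiency}

The constant function $\psi\equiv1-\alpha$ is exact and useless, so we must show that Algorithm~1 does better. The first result holds for fixed data and involves no probabilistic assumption.

\begin{theorem}[Equivalence to the Plug-In Set]\label{thm:plugin}
Fix the data, with $N\ge3$ and $\delta>0$. Put $B=1+|\hat\theta|$ and $\varepsilon=\kappa\sqrt{N\log N}$. Let $0<\rho\le\min(\alpha,1-\alpha)$ satisfy
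\[
\rho|\phi(s)|\le\hat\psi(s)\le1-\rho|\phi(s)|\quad\text{for all }s.
\]
There is a constant $C_0$, depending only on $k$, such that the following holds if $C_0B\varepsilon\le\rho$. With probability at least $1-1/N$ over the ordering,
\begin{equation}\label{eq:path}
\sup_s|\psi(s)-\hat\psi(s)|\le2e^{-\kappa\delta n}+CB\varepsilon.
\end{equation}
Averaging over the ordering,
\begin{equation}\label{eq:mean}
\sup_s|E\psi(s)-\hat\psi(s)|\le2e^{-\kappa\delta n}+\frac{CB}{\delta}\Bigl(\kappa\sqrt{\log N}+\frac1N\Bigr).
\end{equation}
\end{theorem}

Suppose that $\delta$ and $\rho$ are bounded below and $B$ is bounded above. With the default step size, the inclusion probabilities of the exact set and the plug-in set then differ by $O((\log N)^{5/2}/N)$. Up to logarithms, this is the order of the difference between a conformal quantile and an empirical quantile. Algorithm~1 is thus a finite-sample correction of $\hat\psi$ in the same sense.

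We now turn to size. For a stationary process $(Z_t)_{t\in\mathbb Z}$ on a standard Borel space, define
\begin{equation}\label{eq:V}
V=\bigl\{A\mapsto E[u\,\mathbf 1\{Z_0\in A\}]:\ u\text{ is a bounded function of }(Z_t)_{t\ne0}\bigr\}.
\end{equation}
The \emph{rank} of the process is $\dim V\in\{1,2,\dots,\infty\}$. A process of rank at most $k$ satisfies (R$_k$) with $S_t=Z_t$, for every $I$ and every $G$ made up of other observations; see Appendix~\ref{app:exact}.

Take $S_t=Z_t=Y_t$, and measure size by a probability measure $\mu$ on $\cS$, such as normalized length on a bounded range. Let $V_1$ be the set of probability measures in $V$, and define
\[
L(V)=\inf\{\mu(\psi):\ 0\le\psi\le1,\ \nu(\psi)=1-\alpha\text{ for all }\nu\in V_1\}.
\]
Define $L^+(V)$ in the same way with $\nu(\psi)\ge1-\alpha$. Let $\mathcal P_k$ be the class of laws of $(Y_1,\dots,Y_T)$ that satisfy (R$_k$) with $I=\{1,\dots,T-1\}$ and trivial $G$.

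\begin{theorem}[Optimal Size]\label{thm:size}
Let $(Y_t)$ be stationary and ergodic, with $V$ as in \eqref{eq:V}.
\begin{enumerate}
\item[(a)] Let $\cC$ be any prediction set with coverage exactly $1-\alpha$ on $\mathcal P_k$. If the rank is $k$, then $E\mu(\cC)\ge L(V)$ for every $T$. If the rank is less than $k$, then $E\mu(\cC)=1-\alpha$. For sets with coverage at least $1-\alpha$ on $\mathcal P_k$, the corresponding lower bounds are $L^+(V)$ and $1-\alpha$.
\item[(b)] For each $k$ there is a data-driven choice of $I$ and of the inputs, using no observation in $I$, such that
\[
E\mu(\cC_{1-\alpha})\to L(V)\quad\text{as }T\to\infty
\]
for every stationary ergodic process of rank $k$. There is likewise a conservative version whose expected size converges to $L^+(V)$.
\item[(c)] In (b), $k$ can be replaced by an estimate $\hat k$ that uses no observation in $I$. For every stationary ergodic process of finite rank $k$, we then have $P(\hat k=k)\to1$ and the same limits. The conditional coverage guarantee given $G$ holds on the event $\{\hat k\ge k\}$.
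\end{enumerate}
\end{theorem}

Consider a stationary hidden Markov model with linearly independent emissions $f_1,\dots,f_k$ and an invertible transition matrix with positive entries. Here $V=\operatorname{span}(f_1,\dots,f_k)$, as one sees by taking $u$ to be a function of $Y_{-1}$. Given $H_1,\dots,H_{T-1}$, the inclusion probabilities $\bar\psi$ of any prediction set do not depend on $H_T$, and every value of $H_T$ is possible. Exact coverage given the path therefore forces $f_i(\bar\psi)=1-\alpha$ for all $i$. So even an oracle that knows the model has expected size at least $L(V)$, and part (b) matches it.

Part (a) also describes a limitation shared by all methods. If the model allows a regime that leaves no trace in the data, no informative set is valid.

\subsection{Finite Rank Is Necessary}

Let $(Z_t)$ be stationary and ergodic. A \emph{score mechanism} is a Markov kernel $K$ from the observation space to $\R$. Given the data, the scores are drawn independently, with $S_t\sim K(Z_t,\cdot)$. This covers all deterministic and randomized score functions. A \emph{calibration rule} is a measurable map $\psi:\R^m\to[0,1]$, $m\ge2$. It gives the inclusion probability as a function of $m-1$ calibration scores and a test score. We call it \emph{model-free exact} for $(Z_t)$ if, for every $K$ and all $t_1<\dots<t_m$,
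\begin{equation}\label{eq:mfe}
E\bigl[\psi(S_{t_1},\dots,S_{t_m})\bigm|Z_t:\ t<t_m,\ t\notin\{t_1,\dots,t_{m-1}\}\bigr]=1-\alpha.
\end{equation}
Smoothed split conformal inference has this property for i.i.d.\ data. The definition refers to a single process, so the rule may be tailored to that process.

\begin{theorem}[All Exact Rules]\label{thm:converse}
Let $(Z_t)$ be stationary and ergodic with rank $k\le\infty$. A calibration rule $\psi$ is model-free exact if and only if $\psi-(1-\alpha)$ is a finite sum of bounded measurable functions, each alternating in $k+1$ of its arguments. In particular, an exact rule other than $\psi\equiv1-\alpha$ exists if and only if there are at least $k$ calibration scores. If $k=\infty$, there is none for any sample size.
\end{theorem}

Lemma~\ref{lem:alt} is thus the only source of exactness in the sense of \eqref{eq:mfe}. For example, a Gaussian AR(1) process with nonzero coefficient has infinite rank, so it has no nontrivial exact rule unless the observations are first filtered. The theorem concerns conditional coverage with equality. It does not rule out marginal or conservative guarantees at infinite rank.

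\section{Conclusion}\label{sec:conclusion}

Exact conformal inference does not require a group of permutations that preserves the law of the data. It is enough that even and odd permutations of $k+1$ observations cancel. This gives exact conditional coverage and asymptotically optimal size for hidden Markov models and other processes of finite rank. Among stationary ergodic processes, these are the only ones for which model-free conditional exactness is possible. The finite-sample guarantee needs an upper bound on the rank, and the sets are informative only when that bound is attained. We have not studied numerical performance, or the best choice of instruments.

\appendix

\section{Proofs of Lemma~\ref{lem:alt} and Theorem~\ref{thm:exact}}\label{app:exact}

We condition on $G$ throughout, so that $V$ and the inputs are fixed. Let $\nu_1,\dots,\nu_d$ be a basis of $V$, with $d\le k$. By linear independence there are bounded functions $e_1,\dots,e_d$ with $\nu_i(e_j)=\mathbf 1\{i=j\}$. Put $\Pi f=\sum_i\nu_i(f)e_i$, so that $f-\Pi f\perp V$.

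For the space \eqref{eq:V}, this gives $E[f(Z_0)\mid\mathcal H]=\sum_i\nu_i(f)E[e_i(Z_0)\mid\mathcal H]$ for every $\sigma$-field $\mathcal H$ generated by other observations. The conditional law of $Z_0$ given $\mathcal H$ therefore lies in $V$. This proves the claim made after \eqref{eq:V}.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:alt}.}
Write $J=\{t_0,\dots,t_k\}$, and let $\mathcal H$ be generated by the scores outside $J$. Take bounded functions $g_0,\dots,g_k$. By (R$_k$), the conditional mean of $\prod_bg_b(S_{t_b})$ given $\mathcal H$ is unchanged when one factor $g_b$ is replaced by $\Pi g_b$. Replace all factors in turn, in each term of a determinant. This gives
\[
E\bigl[\det\bigl(g_a(S_{t_b})\bigr)_{a,b}\bigm|\mathcal H\bigr]
=E\bigl[\det\bigl(\Pi g_a(S_{t_b})\bigr)_{a,b}\bigm|\mathcal H\bigr]=0,
\]
because the $k+1$ functions $\Pi g_a$ are linearly dependent. Let the $g_a$ run through the indicators of a countable generating algebra. It follows that, almost surely,
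\[
\sum_\pi\sgn(\pi)\operatorname{Law}\bigl(S_{t_{\pi(0)}},\dots,S_{t_{\pi(k)}}\bigm|\mathcal H\bigr)=0.
\]
The integral of an alternating $F$ against this signed measure is $(k+1)!\,E[F\mid\mathcal H]$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:exact}.}
Condition also on the ordering. Let $\eta_j$ be the step size used at step $j$, with $\eta_j=0$ once the loop has been exited. Then
\begin{equation}\label{eq:sum}
\psi=1-\alpha+\sum_{j=1}^n\eta_jD_{J_j},\qquad0\le\eta_j\le2\kappa,\qquad|D_{J_j}|\le k+1.
\end{equation}
The number $\eta_j$ depends only on the scores in $J_1,\dots,J_{j-1}$. Hence $\eta_jD_{J_j}(S_T)$ is alternating in the scores indexed by $J_j\cup\{T\}$, and it has mean zero by Lemma~\ref{lem:alt}. Since $0\le\psi\le1$, the coverage is $E\psi(S_T)=1-\alpha$. The set \eqref{eq:cons} has miscoverage $E\min\{1,\Gamma(1-\psi(S_T))\}\le\Gamma\cdot\alpha/\Gamma=\alpha$.

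For the last claim, fix a probability measure $\nu\in V$. Condition (R$_k$) still holds when $S_T$ is replaced by an independent draw from $\nu$, because averages of elements of $V$ lie in $V$. By Lemma~\ref{lem:alt}, the terms $\eta_j\nu(D_{J_j})$ are then martingale differences. They are bounded by $2\kappa(k+1)$. The Azuma--Hoeffding inequality shows that, with probability at least $1-\gamma/k$,
\begin{equation}\label{eq:azuma}
|\nu(\psi)-(1-\alpha)|\le2\kappa(k+1)\sqrt{2n\log(2k/\gamma)}.
\end{equation}

The set $V_1$ of probability measures in $V$ is compact. Among the bases of its span that consist of elements of $V_1$, choose one with largest absolute determinant. By Cramer's rule, every element of $V_1$ is a combination of this basis with coefficients in $[-1,1]$. Apply \eqref{eq:azuma} to the at most $k$ basis elements. With probability at least $1-\gamma$, the supremum of $|\nu(\psi-(1-\alpha))|$ over $V_1$ is at most $k$ times the right side of \eqref{eq:azuma}. The conditional law of $S_T$ given the calibration scores belongs to $V_1$, which completes the proof.

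\section{A Lemma on Random Groups}

In this section the data are fixed and only the ordering is random.

\begin{lem}\label{lem:groups}
Let $g$ be a function on the $k$-subsets of $I$ with average zero and $|g|\le1$. Let $a_i$ be functions of $J_1,\dots,J_{i-1}$ with $|a_i|\le1$. Put $\zeta_i=E[g(J_i)\mid J_1,\dots,J_{i-1}]$. For all $p\ge2$ and $i,j\le n$,
\[
\|\zeta_i\|_p\le C\sqrt{\frac p{n-i+1}},\qquad
\Bigl\|\sum_{i\le j}a_ig(J_i)\Bigr\|_p\le C\sqrt{pn}.
\]
\end{lem}

\noindent\textbf{Proof.}
We use the martingale argument of \citet{maurey}. Consider the sum of $g$ over $q$ given groups, and reveal their $kq$ entries one at a time. The conditional laws of the ordering for two values of the next entry are related by a transposition. A transposition affects at most two groups, so it changes the sum by at most $4$. By the Azuma--Hoeffding inequality, the sum has $L^p$ norm at most $C\sqrt{pq}$.

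By symmetry, $\zeta_i$ is the conditional mean of $(n-i+1)^{-1}\sum_{l\ge i}g(J_l)$. Jensen's inequality now gives the first bound. For the second, write $a_ig(J_i)=a_i\{g(J_i)-\zeta_i\}+a_i\zeta_i$. The first terms are bounded martingale differences. The $L^p$ norms of the second terms sum to at most $C\sqrt{pn}$.

\section{Proof of Theorem~\ref{thm:robust}}

Put $g=(\phi',h)'$. Let $Q$ be a probability measure on $\cS$ that may depend on the data but not on the ordering. Define the square matrix
\[
A=\begin{pmatrix}N^{-1}\sum_{t\in I}W_t\,g(S_t)'\\ Q(g)'\end{pmatrix},
\]
and let $\sigma$ be its smallest singular value. Its operator norm is at most $2$. By \eqref{eq:CB}, the average of $Q(D_J)$ over $J$ equals $N^k\binom Nk^{-1}\det A$, which is at most $C\sigma$ in absolute value. Center $Q(D_J)$ at this average, and apply Lemma~\ref{lem:groups} with $a_j=\eta_j/(2\kappa)$. By \eqref{eq:sum},
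\begin{equation}\label{eq:sigma}
E|Q(\psi)-(1-\alpha)|\le C\kappa N\,(E\sigma+N^{-1/2}).
\end{equation}

\noindent\textbf{Proof of (a).}
Let $Q$ be the law of $S_T$ given $\cF_{T-1}$. Since $g$ has $k+1$ coordinates, there is a unit vector $v$, determined by $g$, with $v'g\perp V$. Hence $|E[v'g(S_t)\mid\cF_{t-1}]|\le Cd_t$ for $t\in I\cup\{T\}$. The last coordinate of $Av$ is thus at most $Cd_T$ in absolute value. The other coordinates form the vector $N^{-1}\sum_tW_t\,v'g(S_t)$. This is an average of bounded martingale differences plus a term of norm at most $CN^{-1}\sum_td_t$. Now use $\sigma\le|Av|$ in \eqref{eq:sigma}, and average over the ordering.

\medskip\noindent\textbf{Proof of (b).}
We use the standard inequality $|\operatorname{Cov}(\xi,\xi')|\le4\alpha_{\rm mix}(j)\|\xi\|_\infty\|\xi'\|_\infty$ for variables separated by $j$ periods. Let $Q$ be the marginal law of $S_t$. Twice the first row of $A$ minus its last row is $N^{-1}\sum_{t\in I}g(S_t)'-Q(g)'$. Therefore $E\sigma\le C\sqrt{(1+M)/N}$.

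Next, $\psi-(1-\alpha)=b'g$, where $|b|\le C\kappa N$ and $b$ depends only on the ordering and the scores up to time $T-\tau$. So $|E\psi(S_T)-EQ(\psi)|\le C\kappa N\alpha_{\rm mix}(\tau)$. Combine this with \eqref{eq:sigma}.

\section{Proof of Theorem~\ref{thm:plugin}}

Put $\hat h=\hat\psi-(1-\alpha)$ and $\xi_J=\beta_J-\Delta_J\hat\theta$. Then $|\hat h|\le1$ and $|\xi_J|\le kB$. The $\xi_J$ have average zero, and $D_J=\Delta_J\hat h-\xi_J'\phi$. If the algorithm is run without the exit rule, its state after $j$ steps is
\begin{equation}\label{eq:state}
r_j=\prod_{i\le j}(1-\kappa\Delta_{J_i}),\qquad
\psi_j=\hat\psi-r_j\hat h-R_j'\phi,\qquad
R_j=\kappa\sum_{i\le j}r_{i-1}\xi_{J_i}.
\end{equation}
Let $\bar r_j=e^{-\kappa\delta j}$. Since $0<\kappa\delta\le1$, we have $\kappa\sum_{j\ge0}\bar r_j\le2/\delta$. By taking $C_0$ large we may assume that $\varepsilon$ is as small as needed. Note that $\kappa\le\varepsilon$ and $\kappa^2n\le\varepsilon^2$.

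\medskip\noindent\textbf{Step 1: A good event.}
Apply Lemma~\ref{lem:groups} with $p=3\log N$, together with Markov's inequality. For each $j$, we have $\kappa|\sum_{i\le j}(\Delta_{J_i}-\delta)|\le C\varepsilon$ except with probability $N^{-3}$. Expanding $\log r_j$ shows that this inequality implies $|r_j-\bar r_j|\le C_1\varepsilon\bar r_j$, for a constant $C_1$ depending only on $k$.

Let $\tilde r_j$ be $r_j$ truncated to the interval $[(1-C_1\varepsilon)\bar r_j,(1+C_1\varepsilon)\bar r_j]$. Then $0\le\tilde r_j\le2\bar r_j$. Define $\tilde R_j$ as $R_j$, with $\tilde r$ in place of $r$. By Lemma~\ref{lem:groups} again, each coordinate of $\tilde R_j$ is at most $CB\varepsilon$ in absolute value, except with probability $N^{-3}$. There are $n(k+1)\le2N$ exceptional events in all. So there is an event $\mathcal M$ of probability at least $1-1/N$ on which
\[
r_j=\tilde r_j,\qquad R_j=\tilde R_j,\qquad|R_j|\le CB\varepsilon\qquad\text{for all }j\le n.
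\]

\noindent\textbf{Step 2: The algorithm does not exit on $\mathcal M$.}
We have $r_{j-1}\le2$. With $\eta=\kappa r_{j-1}$, the other exit condition is avoided if $\psi_{j-1}+\eta(uh+v'\phi)$ takes values in $[0,1]$ for all $|u|\le1$ and $|v|\le k$. This function equals $1-\alpha+a\hat h+b'\phi$, where
\[
a=1-r_{j-1}+\eta u,\qquad b=-R_{j-1}+\eta(u\hat\theta+v).
\]
On $\mathcal M$ we have $-C\varepsilon\le a\le1$ and $|b|\le CB\varepsilon$. For large $C_0$ this gives $a\ge-\rho/2$ and $|b|\le\rho/2$. If $a\ge0$, the function is a convex combination of $\hat\psi+b'\phi$ and $1-\alpha+b'\phi$, and both take values in $[0,1]$. If $a<0$, it is within $\rho$ of $1-\alpha$. Hence $\psi=\psi_n$ on $\mathcal M$, and \eqref{eq:state} gives \eqref{eq:path}.

\medskip\noindent\textbf{Step 3: The mean.}
We always have $|\psi-\hat\psi|\le1$ and $|\tilde R_n|\le CB/\delta$. Therefore
\[
\sup_s|E\psi(s)-\hat\psi(s)|\le2e^{-\kappa\delta n}+|E\tilde R_n|+\frac{CB}{\delta N}.
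\]
Since $E\xi_{J_i}=0$, we may replace $\tilde r_{i-1}$ by $\tilde r_{i-1}-\bar r_{i-1}$ in $E\tilde R_n$. Condition on the earlier groups and use the first bound of Lemma~\ref{lem:groups}. This gives
\[
|E\tilde R_n|\le CB\varepsilon\,\kappa\sum_{i=1}^n\frac{\bar r_{i-1}}{\sqrt{n-i+1}}
\le CB\varepsilon\cdot\frac2\delta\cdot\frac2{\sqrt n}.
\]
The second step is Chebyshev's sum inequality, which applies because $\bar r_{i-1}$ decreases in $i$ and $(n-i+1)^{-1/2}$ increases. As $n\ge N/(2k)$, we obtain \eqref{eq:mean}.

\section{Proof of Theorem~\ref{thm:size}}

Splitting $u$ in \eqref{eq:V} into positive and negative parts shows that $V_1$ spans $V$.

\medskip\noindent\textbf{Proof of (a).}
Let $\bar\psi(s)=P(s\in\cC)$, so that $E\mu(\cC)=\mu(\bar\psi)$. Replace $Y_T$ by an independent draw from $\nu\in V_1$. The new law lies in $\mathcal P_k$, and its coverage is $\nu(\bar\psi)$. So $\bar\psi$ is feasible for $L(V)$, or for $L^+(V)$ in the conservative case. If $\dim V<k$, we may instead draw $Y_T$ from a point mass at any $s$, and add that point mass to $V$. Then $\bar\psi(s)=1-\alpha$ for all $s$, or $\bar\psi(s)\ge1-\alpha$ in the conservative case.

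\medskip\noindent\textbf{Proof of (b).}
Whenever the construction below is undefined, we use $h=0$ and $\phi=0$. Theorem~\ref{thm:exact} applies for every $T$. By (a), it therefore suffices to bound the size from above.

\medskip\noindent\textbf{Step 1: Sampling design.}
Put $\ell=\lceil\log T\rceil$ and $N=\lfloor(T-1)/(4\ell)\rfloor-1$. Cut time into consecutive intervals of length $\ell$. For $i=1,\dots,N$, draw one uniform time from interval $4i-2$ and one from interval $4i$, independently. The former times form a training set $I^0$, and the latter form $I$. Any two of these times are more than $\ell$ apart. We include $I$ and $I^0$ in $G$.

Fix increasing finite partitions $\cA_1,\cA_2,\dots$ that generate the $\sigma$-field of $\cS$, where $\cA_j$ has at most $j$ cells. A \emph{candidate} of dimension $d$ is a pair of functions $\phi$ and $w$ with values in $\mathbb Q^d$ and norms at most one. Here $\phi$ is a function of $Y_0$, and $w$ is a function of finitely many $Y_t$ with $t\ne0$. Both depend on their arguments only through the cells of some $\cA_j$. The instrument $W_t$ is $w$ shifted by $t$.

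Number the candidates $c=1,2,\dots$, and put $M_c=E[W_0\phi(Y_0)']$. Some candidate of dimension $k$ has $M_c$ invertible. To see this, take functions $u$ that give a basis of $V$, and functions dual to that basis. Then approximate both in $L^2$ and rescale.

Call $c$ \emph{admissible} if $c\le\ell$, if $\phi$ is $\cA_\ell$-measurable, and if $w$ involves only times within $\ell$ of zero. The instruments at the sampled times are then observed, and they involve no observation in $I\cup I^0$. We use two facts about averages over $I$. Both hold equally for $I^0$.
\begin{itemize}
\item[(i)] The average of the shifts of a fixed bounded function converges in probability to its mean. Indeed, given the process, the terms are independent. Their conditional means are averages over intervals of length $\ell$. These converge in $L^1$ by the ergodic theorem, uniformly over the intervals by stationarity.
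\item[(ii)] If $f\perp V$ and $c$ is admissible, then $E|N^{-1}\sum_{t\in I}W_tf(Y_t)|^2\le\|f\|_\infty^2/N$. The cross terms vanish because $f(Y_t)$ has mean zero given all other observations.
\end{itemize}

\noindent\textbf{Step 2: Directions and instruments.}
Let $\hat M_c$ and $\hat M_c^0$ be the sample versions of $M_c$ on $I$ and $I^0$. Choose the admissible candidate of dimension $k$ that maximizes $|\det\hat M_c^0|/c$. If needed, change the sign of one instrument to make this determinant positive.

All these determinants are at most one in absolute value. By (i), with probability tending to one, the maximum exceeds a fixed positive number. The chosen $c$ then lies in a fixed finite set. By (i) again, with probability tending to one, its matrix $M_c$ is invertible and $\delta$ exceeds a fixed positive number. We may therefore argue for one such candidate, and we drop the index $c$.

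For bounded $f$, let $\theta(f)=M^{-1}E[W_0f(Y_0)]$. Let $\hat\theta(f)$ and $\hat\theta^0(f)$ be its sample versions on $I$ and $I^0$. The coordinates of $W_0$ give $k$ independent elements of $V$, and hence a basis. So $f-\theta(f)'\phi\perp V$. Also,
\[
\hat\theta(f)-\theta(f)=\hat M^{-1}\frac1N\sum_{t\in I}W_t\{f(Y_t)-\theta(f)'\phi(Y_t)\},
\]
and similarly on $I^0$. Apply (ii) with $f$ the indicator of each cell of $\cA_\ell$, and sum over the cells. Uniformly over $\cA_\ell$-measurable $f$ with $|f|\le1$, we get
\begin{equation}\label{eq:unif}
|\hat\theta(f)-\theta(f)|+|\hat\theta^0(f)-\theta(f)|=O_P(\ell/\sqrt N).
\end{equation}

\noindent\textbf{Step 3: The pilot.}
Take $\Gamma=1$ for the exact version and $\Gamma=\sqrt\ell$ for the conservative version. Let $g^\circ$ solve the finite-dimensional convex program
\begin{equation}\label{eq:LP}
\min\Bigl\{\mu(g_+):\ g\text{ is }\cA_\ell\text{-measurable},\ \ 1-\Gamma+\tfrac\Gamma\ell\le g\le1-\tfrac\Gamma\ell,\ \ \hat\theta^0\bigl(g-(1-\alpha)\bigr)=0\Bigr\}.
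\end{equation}
The constant $1-\alpha$ is feasible for large $T$. Run Algorithm~1 at level $\alpha/\Gamma$, with the default step size and the pilot $\psi^\circ=1-(1-g^\circ)/\Gamma$.

This pilot takes values in $[1/\ell,1-1/\ell]$, and $\hat\theta^0(h)=0$. By \eqref{eq:unif}, $\hat\theta(h)=O_P(\ell/\sqrt N)$. With probability tending to one, Theorem~\ref{thm:plugin} therefore applies with $\rho=1/(2\ell)$ and $B\le2$. By \eqref{eq:path}, $\Gamma\sup|\psi-\psi^\circ|\to0$ in probability. The size of the output, averaged over $U$, is thus $\mu(g^\circ_+)+o_P(1)$.

\medskip\noindent\textbf{Step 4: The value of the program.}
Write $L$ for $L(V)$ or $L^+(V)$, as appropriate, and fix $\gamma>0$. We claim that there is a bounded $g^*$ with
\[
g^*-(1-\alpha)\perp V,\qquad\mu(g^*_+)\le L+\gamma,\qquad\sup g^*<1,
\]
and with $\inf g^*>0$ in the exact case. In the exact case, shrink a near minimizer slightly toward the constant $1-\alpha$.

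In the conservative case, shrink a near minimizer slightly toward $1-\alpha/2$, and call the result $\tilde g$. The functional $\lambda(\nu)=\nu(\tilde g-(1-\alpha))$ is strictly positive on the nonzero nonnegative elements of $V$. It must equal $\nu\mapsto\nu(f)$ for some bounded $f\ge0$. Otherwise we could separate $\lambda$ from the convex cone of such functionals in the finite-dimensional dual of $V$. That would give a nonzero $\nu\in V$ with $\nu\ge0$ and $\lambda(\nu)\le0$, a contradiction. Now take $g^*=\tilde g-f$.

Let $g_\ell$ be the conditional expectation of $g^*$ given $\cA_\ell$, under the average of $\mu$ and the law of $Y_0$. On null cells, set $g_\ell=1-\alpha$. By martingale convergence, $g_\ell\to g^*$ in $L^1$ of both measures. Hence $\theta(g_\ell-(1-\alpha))\to0$. By \eqref{eq:unif}, the function
\[
g_\ell-\hat\theta^0\bigl(g_\ell-(1-\alpha)\bigr)'\phi
\]
is feasible for \eqref{eq:LP} with probability tending to one. Its objective value is $\mu(g^*_+)+o_P(1)$. Since sizes are bounded by one, the limit superior of the expected size is at most $L+\gamma$. Let $\gamma\to0$.

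\medskip\noindent\textbf{Proof of (c).}
Let $\hat k$ be the largest dimension of an admissible candidate with $|\det\hat M_c^0|>N^{-1/4}$, and let $\hat k=1$ if there is none. By (i), $P(\hat k\ge k)\to1$.

For a candidate of dimension larger than $k$, there is a unit vector $v$ with $v'\phi\perp V$. The matrix $\hat M_c^0$ has operator norm at most one, so $|\det\hat M_c^0|\le|\hat M_c^0v|$. By (ii) and Chebyshev's inequality, this exceeds $N^{-1/4}$ with probability at most $N^{-1/2}$. There are at most $\ell$ admissible candidates, so $P(\hat k>k)\le\ell N^{-1/2}\to0$.

Finally, $\hat k$ is a function of $G$, and (R$_k$) implies (R$_{k'}$) for $k'\ge k$. So Theorem~\ref{thm:exact} applies on $\{\hat k\ge k\}$.

\section{Proof of Theorem~\ref{thm:converse}}

If $k$ is finite, the scores satisfy (R$_k$) with the space $\{\nu K:\nu\in V\}$. Sufficiency then follows from Lemma~\ref{lem:alt}. If $k\ge m$, the sum is empty and sufficiency is trivial. If $k<m$, a nonconstant exact rule is obtained by adding to $1-\alpha$ a small multiple of the sign of $\prod_{a<b}(s_b-s_a)$, with the product taken over the last $k+1$ arguments.

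For necessity, let $\psi$ be model-free exact. Put $D=\psi-(1-\alpha)$ and $d=\min(k,m)$, and write $[m]=\{1,\dots,m\}$. Fix $s=(s_1,\dots,s_m)\in\R^m$. For a $d\times m$ matrix $x$ and $i\in[d]^m$, define the polynomial
\[
p_i(x)=\sum_{a\in[m]^m}D(s_{a_1},\dots,s_{a_m})\prod_{l=1}^mx_{i_la_l}.
\]

\noindent\textbf{Step 1: A family of score mechanisms.}
Call $u$ \emph{local} if it is bounded and depends on finitely many $Z_t$ with $t\ne0$. The measures in \eqref{eq:V} given by local $u$ are dense in $V$ in total variation, so they span at least $d$ dimensions. Choose local $u_1,\dots,u_d$ that give independent measures $\nu_1,\dots,\nu_d$, with $u_1=1$ and $Eu_j=0$ for $j\ge2$.

If $d\ge2$, we can take $u_2$ to depend only on negative times. Otherwise $Z_0$ would be independent of its past, and the process would be i.i.d.\ and of rank one.

Choose bounded functions $e_1=1,e_2,\dots,e_d$ with $\nu_i(e_j)=\mathbf 1\{i=j\}$. Let $\mathcal X$ be the affine space of matrices whose first row sums to one and whose other rows sum to zero. Suppose $x\in\mathcal X$ has a positive first row and sufficiently small other rows. Then the numbers
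\[
K_x(z,a)=\sum_{j=1}^dx_{ja}e_j(z),\qquad a\in[m],
\]
form a probability vector for each $z$. Use the mechanism that draws $a$ with these probabilities and reports the score $s_a$. Note that $E[u_jK_x(Z_0,a)]=x_{ja}$.

\medskip\noindent\textbf{Step 2: The polynomials vanish.}
Take $i\in[d]^m$ with $i_m\le2$. Let $\Lambda$ be a large integer, and take $t_l\in[2l\Lambda,(2l+1)\Lambda)$. Write $u_{j,t}$ for $u_j$ shifted by $t$. The product $\prod_lu_{i_l,t_l}$ is a function of the conditioning variables in \eqref{eq:mfe}. Therefore
\[
\sum_{a\in[m]^m}D(s_{a_1},\dots,s_{a_m})\;E\prod_{l=1}^mu_{i_l,t_l}K_x(Z_{t_l},a_l)=0.
\]
Average each $t_l$ over its range, and let $\Lambda\to\infty$. By the ergodic theorem and bounded convergence, $p_i(x)=0$.

This holds on a relatively open subset of $\mathcal X$, and hence on all of $\mathcal X$. Interchanging row $2$ with a later row preserves $\mathcal X$, so the restriction $i_m\le2$ can be dropped. The vector $p=(p_i)$ satisfies $p(Ax)=A^{\otimes m}p(x)$ for every $d\times d$ matrix $A$. Every matrix whose vector of row sums is nonzero has the form $Ax$ with $x\in\mathcal X$. Such matrices are dense, so each $p_i$ is the zero polynomial.

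For a permutation $\pi$ of $[m]$, put $s^\pi=(s_{\pi(1)},\dots,s_{\pi(m)})$ and $F_s(\pi)=D(s^\pi)$. Regard $i,j\in[d]^m$ as maps from $[m]$ to $[d]$. Taking the coefficient of $\prod_ax_{j_aa}$ in $p_i$ gives
\begin{equation}\label{eq:kernel}
\sum_{\pi:\ j\circ\pi=i}F_s(\pi)=0\qquad\text{for all }i,j\in[d]^m.
\end{equation}

\noindent\textbf{Step 3: The decomposition.}
If $d=m$, take $j$ to be the identity in \eqref{eq:kernel}. Then $F_s=0$ for every $s$, so $D=0$.

Now let $d=k<m$. We use the second fundamental theorem of invariant theory, in the following form \citep[Section~4]{procesi}. The group algebra of the symmetric group on $m$ letters acts on $(\R^k)^{\otimes m}$ by permuting the factors. The kernel of this action is the two-sided ideal generated by
\[
a_J=\sum_{\sigma\in\operatorname{Sym}(J)}\sgn(\sigma)\,\sigma,
\]
for any $J\subset[m]$ with $|J|=k+1$. The elements $a_J$ are permuted by conjugation, so this ideal is spanned by the products $\pi a_J$.

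The sums in \eqref{eq:kernel} are the matrix entries of the action of $\sum_\pi F_s(\pi)\pi$. This element therefore lies in the ideal. Equivalently, $F_s$ lies in the sum of the ranges of the orthogonal projections
\[
(\Alt_JF)(\pi)=\frac1{(k+1)!}\sum_{\sigma\in\operatorname{Sym}(J)}\sgn(\sigma)F(\pi\sigma),\qquad|J|=k+1.
\]
That sum is the range of the positive semidefinite operator $\Sigma=\sum_J\Alt_J$. Choose a polynomial $q$ with $\lambda q(\lambda)=1$ at every nonzero eigenvalue $\lambda$ of $\Sigma$. It does not depend on $s$, and
\[
F_s=\sum_J\Alt_J\,q(\Sigma)F_s.
\]

The same operators act on functions on $\R^m$ by permuting arguments, and $(s^\pi)^\sigma=s^{\pi\sigma}$. Evaluating the last display at the identity permutation gives
\[
D(s)=\sum_J\bigl(\Alt_J\,q(\Sigma)D\bigr)(s)\qquad\text{for all }s\in\R^m.
\]
Each term is bounded, measurable, and alternating in the arguments indexed by $J$. This is the required decomposition.

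\end{document}
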